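\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\fn}[1]{\|{#1}\|_{\mathrm{F}}}
\newcommand{\cn}[1]{\|{#1}\|_{\square}}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title[Dimension-free testing of the mixture model hypothesis]{Testing the mixture model hypothesis with a dimension-free number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

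\begin{abstract}
A probability measure on $\R^d$ satisfies the mixture model hypothesis of Boedihardjo, Kileel and Tombs if it is the average of two probability measures whose second moment matrices are far apart in relative Frobenius norm. We study how many samples are needed to test this. Under $L^p$-$L^2$ equivalence with constant $\beta$, where $2<p\le4$, we show that $(C\beta^2/(\epsilon\delta))^{p/(p-2)}$ samples suffice at threshold $\epsilon$ and margin $\delta$, in every dimension. For large $d$, $\beta\ge10$ and $\delta\le2\epsilon\le1/10$, this is optimal up to the absolute constant $C$. The test finds a minimum bisection of the squared Gram matrix, in time linear in $d$ and exponential in the sample size. It also returns a nearly optimal separating quadratic form. The proof rests on a new sampling theorem for partitions of symmetric kernels. As a special case, $O(\epsilon^{-2})$ random vertices determine the maximum cut density of a graph with expected error $\epsilon$.
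\end{abstract}
\maketitle

\section{Introduction}
\subsection{Formulating the testing problem}
Let $\mu\ne\delta_0$ be a probability measure on $\R^d$ with finite second moments, and put $B_\mu=\int xx^T\,d\mu(x)$. Boedihardjo, Kileel and Tombs \cite{BKT} introduced the {\it second order separation parameter}
\[s(\mu)=\frac12\sup_{\mu=\frac12\mu_1+\frac12\mu_2}\fn{B_{\mu_1}-B_{\mu_2}},\]
where $\mu_1,\mu_2$ are arbitrary probability measures. Their Problem 1 is to decide whether the ratio
\[\rho(\mu):=s(\mu)/\fn{B_\mu}\in[0,1]\]
exceeds a given threshold. In applications, $\mu$ is seen only through samples, and our goal is to find out how many are needed. Four lines of work bear on this question.
\begin{enumerate}[(1)]
\item (Spectral gap) Under $L^8$-$L^2$ equivalence with constant $\beta$, it is proved in \cite{BKT} that $g^3/(200\beta^8)\le\rho(\mu)^2\le4g$. Here $g$ is computed from $\fn{B_\mu}$ and the top two eigenvalues of the 4th moment operator $T_\mu$. This decides whether $\rho$ tends to $0$ along a sequence. It leaves a wide gap at a fixed threshold, and it takes the exact 4th moments as input.
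\item (Covariance tests) If the two subpopulations are labelled, the Frobenius distance between their covariances can be estimated from far fewer than $d$ samples \cite{LC}. In our problem there are no labels.
\item (Kernel clustering) Computing $s(\mu)$ is a balanced $2$-means problem for the features $xx^T$. The standard error bounds \cite{BDL} are proportional to the squared length of the features. For isotropic $\mu$, this is at least of order $d$ in our normalization.
\item (Property testing) Partition problems on dense graphs can be solved approximately from a bounded number of random vertices \cite{GGR}. For maximum cut with error $\epsilon$, the best bound that we know of is $O(\epsilon^{-4})$ vertices \cite{RV,MS}, which removed a logarithm from \cite{AFKK}. These results concern bounded edge weights.
\end{enumerate}

Some moment assumption is needed, since a rare and distant point can dominate $B_\mu$. For $p>2$ and $\beta\ge1$, let $\mathcal M_d(p,\beta)$ be the set of probability measures $\mu\ne\delta_0$ on $\R^d$ with finite $p$th moments such that
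\begin{equation}\label{lpl2}
\Big(\int|\ip xv|^p\,d\mu(x)\Big)^{1/p}\le\beta\Big(\int\ip xv^2\,d\mu(x)\Big)^{1/2},\qquad v\in\R^d.
\end{equation}
Many examples are listed in \cite[Appendix A]{BKT}. A margin is also needed, since a finite sample cannot locate $\rho(\mu)$ exactly.

\begin{problem}\label{prob}
Let $0<\epsilon,\delta<1$. A possibly randomized test receives $n$ independent samples from an unknown $\mu\in\mathcal M_d(p,\beta)$. It must tell apart
\begin{center}
Single distribution hypothesis: $\rho(\mu)\le\epsilon$,\\
Mixture model hypothesis: $\rho(\mu)\ge\epsilon+\delta$,
\end{center}
with error probability at most $\frac13$ for every $\mu$ of either kind. Find the least $n=N_d(p,\beta,\epsilon,\delta)$ for which such a test exists.
\end{problem}

\subsection{The dimension issue}
The obvious approach is to replace $\mu$ by the empirical measure $\mu^{(n)}$ of the samples $X_1,\ldots,X_n$. This fails in high dimension.

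\begin{example}\label{plugin}
If $\mu=\Nor(0,I)$, then $\rho(\mu)\le\sqrt{2/d}$ by \cite{BKT}. Fix an even $n$ and let $d\to\infty$. The matrices $X_iX_i^T/d$ become orthonormal, so $\rho(\mu^{(n)})\to1$ in probability. Likewise, the $n$ nonzero eigenvalues of $T_{\mu^{(n)}}$ become asymptotically equal, and the spectral gap disappears.
\end{example}

\subsection{The squared Gram graph and its bisections}
The failure in Example \ref{plugin} comes from the diagonal of the Gram matrix, so we discard the diagonal.

\begin{definition}\label{defr}
For even $n$, the {\it bisection statistic} is
\[\widehat r:=\max\bigg\{\frac{\sum_{i\ne j}\sigma_i\sigma_j\ip{X_i}{X_j}^2}{\sum_{i\ne j}\ip{X_i}{X_j}^2}\;:\;\sigma\in\{-1,1\}^n,\ \sum_i\sigma_i=0\bigg\},\]
with the convention $0/0=0$.
\end{definition}
A maximizer $\sigma$ is a minimum bisection of the complete graph with edge weights $\ip{X_i}{X_j}^2$. Exhaustive search finds one in $O(n^2d+n^22^n)$ arithmetic operations.

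\begin{remark}
The integral operator on $L^2(\mu)$ with kernel $\ip xy^2$ has the same nonzero eigenvalues as $T_\mu$. The first main result of \cite{BKT} therefore shows that, when $p=4$, the kernel $\ip xy^2/\fn{B_\mu}^2$ has $L^2$ norm at most $\beta^4$. This is our starting point. It suggests that $\mu$ behaves like a dense weighted graph, whatever the dimension. For the related problem of estimating the spectrum of such a kernel, the diagonal is discarded in \cite{KG}.
\end{remark}

\subsection{Main results}
Throughout, $C$ and $c$ are positive absolute constants. The first main result says that $\widehat r$ estimates $\rho(\mu)^2$ at a dimension-free rate, and that the best bisection of the sample leads to a nearly best decomposition of $\mu$.

\begin{theorem}\label{first}
Let $2<p\le4$, let $\mu\in\mathcal M_d(p,\beta)$, and let $n$ be even. Then
\begin{equation}\label{firsteq1}
\E|\widehat r-\rho(\mu)^2|\le C\beta^2n^{2/p-1}.
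\end{equation}
Moreover, let $\sigma$ be a maximizer in Definition \ref{defr}, and put $Q(y)=\sum_i\sigma_i\ip{X_i}y^2$. Write $\mu=\frac12\mu_1+\frac12\mu_2$ by cutting $\mu$ at a $\mu$-median of $Q$, sharing the mass at the median as needed. Then
\begin{equation}\label{firsteq2}
\E\,\frac{\fn{B_{\mu_1}-B_{\mu_2}}^2}{4\fn{B_\mu}^2}\ge\rho(\mu)^2-C\beta^2n^{2/p-1}.
\end{equation}
\end{theorem}

\begin{remark}
A cut at the median of a quadratic form is also used in \cite{BKT}, where the form is computed from the exact 4th moments. The form $Q$ has rank at most $n$, which may be arbitrarily small compared with $d$.
\end{remark}

The second main result answers Problem \ref{prob}.

\begin{theorem}\label{second}
Let $2<p\le4$, $\beta\ge1$ and $0<\epsilon,\delta<1$.
\begin{enumerate}[(i)]
\item For every $d$,
\[N_d(p,\beta,\epsilon,\delta)\le\Big(\frac{C\beta^2}{\epsilon\delta}\Big)^{p/(p-2)}.\]
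\item If $\beta\ge10$ and $\delta\le2\epsilon\le\frac1{10}$, then for all $d\ge d_0(p,\beta,\epsilon,\delta)$,
\[N_d(p,\beta,\epsilon,\delta)\ge\Big(\frac{c\beta^2}{\epsilon\delta}\Big)^{p/(p-2)}.\]
\item Let $\delta\le2\epsilon\le\frac1{10}$, and let $d\ge128/\delta^2$ be a multiple of $8$. Suppose $\mu$ is known to be a mixture of at most four centered normal distributions, with covariances between $\frac12I$ and $2I$. Then every test of the two hypotheses in Problem \ref{prob} still needs at least $c/(\epsilon\delta)^2$ samples.
\end{enumerate}
\end{theorem}

\begin{remark}
In the range of (ii), the sample complexity under $L^4$-$L^2$ equivalence has order exactly $\beta^4/(\epsilon\delta)^2$. By (iii), even a subgaussian assumption does not improve the dependence on $\epsilon$ and $\delta$. For fixed $p,\beta,\epsilon,\delta$, the test in (i) takes $O(d)$ operations.
\end{remark}

The upper bounds come from a general sampling theorem. Let $(\Omega,\mu)$ be a standard probability space, let $W:\Omega^2\to\R$ be symmetric and measurable, and let $X_1,\ldots,X_n$ be independent with law $\mu$. Set
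\[\|W\|_{1,q}:=\int\|W(x,\cdot)\|_{L^q(\mu)}\,d\mu(x).\]
For bounded functions $f,g$ on $\Omega$ and $u,v$ on $[n]=\{1,\ldots,n\}$, define
\begin{align*}
Wf&=\int f(x)W(x,\cdot)\,d\mu(x),&W(f,g)&=\int g\,Wf\,d\mu,\\
\widehat Wu&=\frac1n\sum_iu(i)W(X_i,\cdot),&\widehat W(u,v)&=\frac1{n^2}\sum_{i\ne j}u(i)v(j)W(X_i,X_j).
\end{align*}
Write $\bar f=\int f\,d\mu$ and $\bar u=\frac1n\sum_iu(i)$. A {\it $k$-partition} is a $k$-tuple of nonnegative measurable functions with sum $1$. For $k$-partitions $f$ of $\Omega$ and $u$ of $[n]$, let
\begin{align*}
\dist_W(f,u):={}&\|(\bar f_a-\bar u_a)_a\|_2+\fn{(W(f_a,f_b)-\widehat W(u_a,u_b))_{a,b}}\\
&+\max_a\|Wf_a-\widehat Wu_a\|_{L^1(\mu)}.
\end{align*}

\begin{theorem}\label{sampling}
Let $1<q\le2$, $\omega\ge1$ and $\|W\|_{1,q}\le\omega$. For all $k,n\in\mathbb N$, there is a random variable $\eta$ with
\[\E\eta\le C\sqrt k\,\omega\,n^{1/q-1}\]
such that the following holds almost surely. For every $k$-partition $u$ of $[n]$ there is a $k$-partition $f$ of $\Omega$ with $\dist_W(f,u)\le\eta$, and for every $f$ there is such a $u$.
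\end{theorem}

\begin{remark}
The sets of weights and densities compared here are the quotients of graph limit theory \cite{BCLSV}. As in \cite{AFKK}, we split $W$ into a structured part and a part of small cut norm, and we treat the structured part by convex duality. The split is the spectral form \cite{Sz} of weak regularity \cite{FK}, and the small part is handled by the argument of \cite{RV}. The new step is to keep as many as $n/k$ eigenfunctions and to match them in a norm weighted by their eigenvalues. A change of density then gives the norm $\|W\|_{1,q}$, which yields the sharp power of $\beta$.
\end{remark}

\subsection{Some variants and consequences}
The authors of \cite{BKT} ask how to treat more than two components. To a decomposition $\mu=\sum_{a=1}^k\alpha_a\mu_a$ with arbitrary weights, attach the {\it profile} $(\alpha,G)$, where
\[G_{ab}=\alpha_a\alpha_b\ip{B_{\mu_a}}{B_{\mu_b}}/\fn{B_\mu}^2.\]
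Let $\mathcal Q_k$ be the set of all profiles of $\mu$. Let $\widehat{\mathcal Q}_k$ be the set of pairs $(\alpha,G)$ given by
\[\alpha_a=\bar u_a,\qquad G_{ab}=\frac{\sum_{i\ne j}u_a(i)u_b(j)\ip{X_i}{X_j}^2}{\sum_{i\ne j}\ip{X_i}{X_j}^2},\]
where $u$ is a $k$-partition of $[n]$. Write $d_H$ for the Euclidean Hausdorff distance.

\begin{corollary}\label{profiles}
If $2<p\le4$ and $\mu\in\mathcal M_d(p,\beta)$, then
\[\E\,d_H(\mathcal Q_k,\widehat{\mathcal Q}_k)\le C\sqrt k\,\beta^2n^{2/p-1}.\]
\end{corollary}

So the maximum of any Lipschitz function of the profile can be estimated at a dimension-free rate. One example is the least eigenvalue of $G$. It measures the linear independence of $B_{\mu_1},\ldots,B_{\mu_k}$, a criterion suggested in \cite[Section 7]{BKT}.

When the margin is wide, exhaustive search can be avoided.

\begin{corollary}\label{poly}
If $\delta=2\epsilon$, the bound in Theorem \ref{second}(i) is attained by a test that runs in time polynomial in $n$ and $d$.
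\end{corollary}

Finally, Theorem \ref{sampling} lowers the number of vertices needed for maximum cut from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$.

\begin{corollary}\label{maxcut}
Let $\mathsf G$ be a simple graph on a finite set $\Omega$, and let $X_1,\ldots,X_n$ be independent uniform vertices. Let $\mathsf G_n$ be the graph on $[n]$ in which $i,j$ are adjacent when $X_i,X_j$ are. Then
\[\E\bigg|\frac{\mathrm{maxcut}(\mathsf G_n)}{n^2}-\frac{\mathrm{maxcut}(\mathsf G)}{|\Omega|^2}\bigg|\le\frac C{\sqrt n}.\]
\end{corollary}
This rate is optimal. If $\mathsf G$ is complete bipartite with sides in ratio $1:3$, the sampled side sizes already cause an error of order $n^{-1/2}$.

\subsection{Notation}
For symmetric matrices, $\ip AB=\mathrm{Tr}(AB)$. We write $\fn{\cdot}$ for the Frobenius norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $A\oplus B$ for a block diagonal matrix. The symbols $\xi_i,\xi_{ia}$ denote independent uniform signs. A function $h$ is {\it balanced} if $|h|\le1$ and $\bar h=0$. The cut norms are
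\[\cn W=\sup_{|f|,|g|\le1}W(f,g),\qquad\cn{\widehat W}=\sup_{|u|,|v|\le1}\widehat W(u,v).\]

\subsection{Organization of the paper}
Section \ref{secsampling} proves Theorem \ref{sampling}. Section \ref{secfirst} proves Theorem \ref{first}, and Section \ref{secsecond} proves Theorem \ref{second}. The corollaries are proved in Section \ref{seccor}. Section \ref{secfuture} lists two open questions.

\section{Proof of the sampling theorem}\label{secsampling}
The proof has three parts. We bound the effect of a kernel of small cut norm, we match finitely many features, and we combine the two.

We use two standard tools. Symmetrization states that, for a class of integrable functions $F$ and either choice of sign,
\begin{equation}\label{symm}
\E\sup_F\pm\Big(\frac1n\sum_iF(X_i)-\int F\,d\mu\Big)\le\frac2n\,\E\sup_F\sum_i\xi_iF(X_i).
\end{equation}
Contraction states that, for bounded $S\subset(\R^k)^n$ and $1$-Lipschitz $\varphi:\R^k\to\R$,
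\begin{equation}\label{contr}
\E\sup_{t\in S}\sum_i\xi_i\varphi(t_i)\le c_k\,\E\sup_{t\in S}\sum_{i,a}\xi_{ia}t_{ia}.
\end{equation}
Here $c_1=1$ \cite[Section 4.2]{LT}, and $c_k=\sqrt2$ works for all $k$ \cite{Maurer}.

\subsection{Kernels of small cut norm}
The next two lemmas adapt the argument of Rudelson and Vershynin \cite{RV} to kernels.

\begin{lemma}\label{oneside}
Let $(\Omega',\nu)$ be a standard probability space and let $V\in L^1(\mu\times\nu)$. Put $V_g(x)=\int V(x,y)g(y)\,d\nu(y)$. Then
\[\E\sup_{|g|\le1}\frac1n\sum_i|V_g(X_i)|\le\sup_{|g|\le1}\|V_g\|_{L^1(\mu)}+\frac2{\sqrt n}\int\|V(\cdot,y)\|_{L^2(\mu)}\,d\nu(y).\]
\end{lemma}
\begin{proof}
By (\ref{symm}) and (\ref{contr}), the left side exceeds the first term on the right by at most
\[\frac2n\,\E\sup_{|g|\le1}\sum_i\xi_iV_g(X_i)=\frac2n\int\E\Big|\sum_i\xi_iV(X_i,y)\Big|\,d\nu(y).\]
The integrand is at most $\sqrt n\,\|V(\cdot,y)\|_{L^2(\mu)}$.
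\end{proof}

For an integrable symmetric kernel $V$ on $\Omega$, put
\[\err(V)=2\cn V+\cn{\widehat V}+\sup_{|u|\le1}\|\widehat Vu\|_{L^1}.\]

\begin{lemma}\label{small}
For all integrable symmetric kernels $H,V$ and all $k$-partitions $f,u$,
\begin{equation}\label{triangle}
\dist_{H+V}(f,u)\le\dist_H(f,u)+\err(V).
\end{equation}
Moreover, $\E\,\err(V)\le4\|V\|_{L^1(\mu\times\mu)}$, and
\begin{equation}\label{errbound}
\E\,\err(V)\le7\cn V+18\|V\|_{1,2}/\sqrt n.
\end{equation}
\end{lemma}
\begin{proof}
For a $k\times k$ matrix $A$, the average of $(x^TAy)^2$ over $x,y\in\{-1,1\}^k$ is $\fn A^2$. Hence $\fn A\le\max_{x,y}x^TAy$. Since $|\sum_ax_af_a|\le1$, this gives $\fn{(V(f_a,f_b))_{a,b}}\le\cn V$. The same argument applies to $\widehat V$. Also $\|Vf_a\|_{L^1}\le\cn V$. This proves (\ref{triangle}). The $L^1$ bound follows by moving absolute values inside all sums and integrals.

By duality, $\sup_{|u|\le1}\|\widehat Vu\|_{L^1}=\sup_{|g|\le1}\frac1n\sum_i|Vg(X_i)|$. So Lemma \ref{oneside} with $\nu=\mu$ gives
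\begin{equation}\label{half}
\E\sup_{|u|\le1}\|\widehat Vu\|_{L^1}\le\cn V+2\|V\|_{1,2}/\sqrt n.
\end{equation}
A sum over $i\ne j$ equals $4$ times the average, over all $S\subset[n]$, of the sum over $i\in S$, $j\notin S$. For fixed $S$, the points $X_j$ with $j\notin S$ may be replaced by independent copies $X_j'$. As $u$ and $v$ are allowed to vanish, we get
\[\E\cn{\widehat V}\le4\,\E\sup_{|u|,|v|\le1}\frac1{n^2}\sum_{i,j}u(i)v(j)V(X_i,X_j').\]
Condition on the $X_j'$ and apply Lemma \ref{oneside} to the kernel $(x,j)\mapsto V(x,X_j')$ on $\Omega\times[n]$. Then average over the $X_j'$ using (\ref{half}). This yields
\[\E\cn{\widehat V}\le4\big(\cn V+4\|V\|_{1,2}/\sqrt n\big).\]
Together with (\ref{half}), this proves (\ref{errbound}).
\end{proof}

\subsection{Matching finitely many features}
The error in the next lemma does not depend on the number of features.

\begin{lemma}\label{match}
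Let $\phi:\Omega\to\R^\ell$ be square integrable. Consider the subsets
\[Z=\Big\{\Big(\int f_a\phi\,d\mu\Big)_a\Big\},\qquad\widehat Z=\Big\{\Big(\frac1n\sum_iu_a(i)\phi(X_i)\Big)_a\Big\}\]
of $(\R^\ell)^k$, where $f$ and $u$ range over $k$-partitions. They are compact, and $\Delta=d_H(Z,\widehat Z)$ satisfies
\[\E\Delta^2\le\frac{34k}n\int\|\phi\|_2^2\,d\mu.\]
\end{lemma}
\begin{proof}
Both sets are convex and compact, the first by weak-$*$ compactness. For $v\in(\R^\ell)^k$, put $F_v(x)=\max_a\ip{v_a}{\phi(x)}$. The support functions of $Z$ and $\widehat Z$ at $v$ are the mean and the empirical mean of $F_v$. Hence
\[\Delta=\sup_{\|v\|_2\le1}\Big|\frac1n\sum_iF_v(X_i)-\int F_v\,d\mu\Big|.\]
Let $b=\frac1n\int\|\phi\|_2^2\,d\mu$. Since $F_0=0$, the quantity $\Delta$ is at most the sum of the two one-sided suprema. By (\ref{symm}) and (\ref{contr}),
\[\E\Delta\le\frac{4\sqrt2}n\,\E\Big(\sum_a\Big\|\sum_i\xi_{ia}\phi(X_i)\Big\|_2^2\Big)^{1/2}\le4\sqrt{2kb}.\]
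Replacing $X_i$ by $X_i'$ changes $\Delta$ by at most $(\|\phi(X_i)\|_2+\|\phi(X_i')\|_2)/n$. The Efron--Stein inequality gives $\mathrm{Var}\,\Delta\le2b$. So $\E\Delta^2\le32kb+2b$.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{sampling}]
Since $\omega\ge1$, we have $\dist_W\le\omega\,\dist_{W/\omega}$. So for each $q$ it suffices to treat $\omega=1$.

Case 1: $q=2$.

Put $m(x)=1+\|W(x,\cdot)\|_{L^2}$ and $V(x,y)=W(x,y)/\sqrt{m(x)m(y)}$. Then $\int m\,d\mu\le2$, and
\[\iint m(x)V(x,y)^2\,d\mu(x)\,d\mu(y)=\int\frac{\|W(\cdot,y)\|_{L^2}^2}{m(y)}\,d\mu(y)\le1.\]
As $m\ge1$, the kernel $V$ is square integrable. Write $V=\sum_j\lambda_je_j\otimes e_j$ with $e_j$ orthonormal in $L^2(\mu)$ and $\lambda_j\ne0$. Let $\psi_j=\sqrt m\,e_j$. The last display becomes
\begin{equation}\label{weights}
\sum_j\lambda_j^2\int\psi_j^2\,d\mu\le1.
\end{equation}
Let $\tau=\sqrt{k/n}$, and let $J$ be the finite set of $j$ with $|\lambda_j|>\tau$. Split $W=H+R$, where $H=\sum_{j\in J}\lambda_j\psi_j\otimes\psi_j$.

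We first bound $R$. We have $R(x,y)=\sqrt{m(x)m(y)}\,V'(x,y)$, where $V'=\sum_{j\notin J}\lambda_je_j\otimes e_j$ has operator norm at most $\tau$. Hence $\cn R\le2\tau$. By Cauchy--Schwarz and (\ref{weights}),
\begin{align*}
\|R\|_{1,2}&=\int\sqrt{m(y)}\Big(\int m(x)V'(x,y)^2\,d\mu(x)\Big)^{1/2}d\mu(y)\\
&\le\sqrt2\,\Big(\sum_{j\notin J}\lambda_j^2\int\psi_j^2\,d\mu\Big)^{1/2}\le\sqrt2.
\end{align*}
So $\E\,\err(R)\le C\tau$ by (\ref{errbound}).

We now treat $H$. Apply Lemma \ref{match} to $\phi=(1,(\lambda_j\psi_j)_{j\in J})$. By (\ref{weights}), $\E\Delta^2\le68\tau^2$. Given either of $f$ and $u$, choose the other so that the corresponding points of $Z$ and $\widehat Z$ are within distance $\Delta$. Let $\Lambda=\mathrm{diag}(\lambda_j)_{j\in J}$, and define $k\times J$ matrices by
\[A_{aj}=\int f_a\psi_j\,d\mu,\qquad Y_{aj}=\frac1n\sum_iu_a(i)\psi_j(X_i)-A_{aj}.\]
Our choice gives $\|(\bar f_a-\bar u_a)_a\|_2\le\Delta$ and $\fn{Y\Lambda}\le\Delta$. Therefore $\fn Y\le\Delta/\tau$. Bessel's inequality gives $\fn A^2\le\sum_a\int f_a^2m\,d\mu\le2$.

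Now $H(f_a,f_b)=(A\Lambda A^T)_{ab}$, while
\[\widehat H(u_a,u_b)=\big((A+Y)\Lambda(A+Y)^T\big)_{ab}-\frac1{n^2}\sum_iu_a(i)u_b(i)H(X_i,X_i).\]
Since $\sum_au_a(i)^2\le1$, these two matrices differ in Frobenius norm by at most
\[2\sqrt2\,\Delta+\Delta^2/\tau+\zeta,\qquad\text{where }\zeta=\frac1{n^2}\sum_i|H(X_i,X_i)|.\]
By (\ref{weights}), $\E\zeta\le\frac1n\sum_{j\in J}|\lambda_j|\int\psi_j^2\,d\mu\le\frac1{n\tau}\le\tau$. Finally,
\[\|Hf_a-\widehat Hu_a\|_{L^1}=\Big\|\sqrt m\sum_{j\in J}\lambda_jY_{aj}e_j\Big\|_{L^1}\le\sqrt2\,\Delta.\]
By (\ref{triangle}), we can take $\eta=6\Delta+\Delta^2/\tau+\zeta+\err(R)$. Its mean is at most $C\tau$.

Case 2: $1<q<2$.

Put $m(x)=\|W(x,\cdot)\|_{L^q}$ and $T=n^{1/q}$. Let $W'$ equal $W$ where $|W(x,y)|\le T\min(m(x),m(y))$, and $0$ elsewhere. For almost every $x$,
\[\int W'(x,y)^2\,d\mu(y)\le T^{2-q}m(x)^2\]
and
\[\int_{\{y:\,|W(x,y)|>Tm(x)\}}|W(x,y)|\,d\mu(y)\le T^{1-q}m(x).\]
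Hence $\|W'\|_{1,2}\le n^{1/q-1/2}$ and, by symmetry, $\|W-W'\|_{L^1}\le2n^{1/q-1}$. Apply the case $q=2$ to $W'$ with $\omega=n^{1/q-1/2}$, and add $\err(W-W')$ to the resulting $\eta$. Lemma \ref{small} completes the proof.
\end{proof}

\section{Proof of the first main result}\label{secfirst}
In this section and in the proofs of Corollaries \ref{profiles} and \ref{poly}, we take $\Omega=\R^d$ and
\[W(x,y)=\ip xy^2/\fn{B_\mu}^2.\]

\begin{lemma}\label{kernel}
Let $\mu\in\mathcal M_d(p,\beta)$. Then $W$ is nonnegative and positive semidefinite, $W(1,1)=1$, and $\|W\|_{1,p/2}\le\beta^2$. Moreover, $\rho(\mu)^2$ is the maximum of $W(h,h)$ over balanced $h$.
\end{lemma}
\begin{proof}
With $B_f=\int f(x)xx^T\,d\mu(x)$, we have $W(f,g)=\ip{B_f}{B_g}/\fn{B_\mu}^2$. So $W$ is positive semidefinite and $W(1,1)=1$. By (\ref{lpl2}),
\[\|W(x,\cdot)\|_{L^{p/2}}\le\beta^2\ip{B_\mu x}x/\fn{B_\mu}^2,\]
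and the right side has integral $\beta^2$. The equal weight decompositions of $\mu$ are exactly $\mu_1=(1+h)\mu$, $\mu_2=(1-h)\mu$ with $h$ balanced. For these, $\frac12(B_{\mu_1}-B_{\mu_2})=B_h$. The maximum is attained by weak-$*$ compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
Write $\rho=\rho(\mu)$ and $w=\widehat W(1,1)$, so that $\widehat W(\sigma,\sigma)=w\widehat r$. Apply Theorem \ref{sampling} with $k=2$, $q=p/2$ and $\omega=\beta^2$. Then $\E\eta\le C\beta^2n^{2/p-1}$. Put $h=f_1-f_2$ and $v=u_1-u_2$ in its conclusion. Every $v:[n]\to[-1,1]$ thus has a partner $h:\R^d\to[-1,1]$, and conversely, such that each of
\[|\bar h-\bar v|,\qquad|W(h,h)-\widehat W(v,v)|,\qquad\|Wh-\widehat Wv\|_{L^1},\qquad|1-w|\]
is at most $2\eta$.

We show that the errors in (\ref{firsteq1}) and (\ref{firsteq2}) are at most $C(\eta+n^{-1/2})$ before taking expectations. This suffices, since $n^{-1/2}\le n^{2/p-1}$. Both errors are at most $2$, so we may assume $\eta\le\frac12$. Then $w\le2$.

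Step 1: from the sample to $\mu$. Let $h$ be a partner of $\sigma$, so $|\bar h|\le2\eta$. The function $h'=(h-\bar h)/(1+|\bar h|)$ is balanced, and $|h-h'|\le4\eta$. Since $W\ge0$ has integral $1$,
\begin{equation}\label{up}
w\widehat r\le W(h',h')+10\eta\le\rho^2+10\eta,\qquad\|Wh'-\widehat W\sigma\|_{L^1}\le6\eta.
\end{equation}

Step 2: from $\mu$ to the sample. Let $v$ be a partner of a maximizer in Lemma \ref{kernel}. Then $|\bar v|\le2\eta$ and $\widehat W(v,v)\ge\rho^2-2\eta$. Keeping the sample fixed, draw independent signs $z_i$ with means $v(i)$. There are no diagonal terms, so $\widehat W(z,z)$ has mean $\widehat W(v,v)$. Also $|\bar z|$ has mean at most $2\eta+n^{-1/2}$.

Among the coordinates carrying the majority sign, flip $n|\bar z|/2$ chosen uniformly at random. The result is a balanced sign vector. Given $z$, each coordinate is flipped with probability at most $|\bar z|$. So the flips change $\widehat W(z,z)$ by at most $4w|\bar z|$ on average. As $\sigma$ is optimal and $w\le2$,
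\begin{equation}\label{down}
w\widehat r\ge\rho^2-18\eta-8n^{-1/2}.
\end{equation}
Since $|\widehat r|\le1$, we have $|\widehat r-w\widehat r|\le2\eta$. Together with (\ref{up}) and (\ref{down}), this proves (\ref{firsteq1}).

Step 3: the median cut. Write $\mu_1=(1+g)\mu$. The function $\widehat W\sigma$ is a positive multiple of $Q$. So $g$ is balanced, and for some $b\in\R$ it equals the sign of $\widehat W\sigma-b$ wherever this is nonzero. Hence
\[\int(g-h')\,\widehat W\sigma\,d\mu=\int(g-h')(\widehat W\sigma-b)\,d\mu\ge0.\]
By (\ref{up}), $W(g,h')\ge W(h',h')-12\eta$. Since $W$ is positive semidefinite,
\[W(g,g)\ge2W(g,h')-W(h',h')\ge W(h',h')-24\eta.\]
By (\ref{up}) and (\ref{down}), this is at least $\rho^2-52\eta-8n^{-1/2}$. This proves (\ref{firsteq2}).
\end{proof}

\section{Proof of the second main result}\label{secsecond}
\subsection{Upper bound}
\begin{proof}[Proof of Theorem \ref{second}(i)]
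Declare a mixture when $\widehat r>\epsilon^2+\epsilon\delta$. An error requires $|\widehat r-\rho(\mu)^2|\ge\epsilon\delta$. By (\ref{firsteq1}) and Markov's inequality, this has probability at most $\frac13$ when $n$ is even and $n^{1-2/p}\ge3C\beta^2/(\epsilon\delta)$.
\end{proof}

\subsection{Two lemmas for the lower bounds}
Assume from now on that $\delta\le2\epsilon\le\frac1{10}$, and put
\[t=(4\epsilon^2-2\epsilon\delta)^{1/2}\in[0,\tfrac1{10}].\]
Our examples have two halves. One half is a visible mixture, which brings $\rho$ just below $\epsilon$. The other half may or may not contain a hidden mixture.

Let $\Gamma$ be a random $D\times D$ positive semidefinite matrix with finitely many values and mean $\bar\Gamma\ne0$. Define a measure on $\R^{2D}$ by
\begin{align*}
\mu[\Gamma]=\tfrac12\E\,\Nor(0,\Gamma\oplus\Gamma)&+\tfrac14\Nor\big(0,(1+t)\bar\Gamma\oplus(1-t)\bar\Gamma\big)\\
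&+\tfrac14\Nor\big(0,(1-t)\bar\Gamma\oplus(1+t)\bar\Gamma\big).
\end{align*}

\begin{lemma}\label{pad}
\begin{enumerate}[(i)]
\item Suppose that $\|\Gamma\|_{\mathrm{op}}\le K$, and that $\mathrm{Var}\ip A\Gamma\le\kappa\fn{\bar\Gamma}^2$ for all symmetric $A$ with $\fn A\le1$. Then
\[\rho(\mu[\Gamma])\le\tfrac12(t^2+\kappa)^{1/2}+2K/\fn{\bar\Gamma}.\]
\item Suppose that $\fn{\E\xi\Gamma}^2\ge18\epsilon\delta\fn{\bar\Gamma}^2$ for some uniform sign $\xi$ defined jointly with $\Gamma$. Then $\rho(\mu[\Gamma])\ge\epsilon+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Generate $X\sim\mu[\Gamma]$ by choosing one of the three terms, then a covariance $\Sigma$, and then $X\sim\Nor(0,\Sigma)$. The second moment matrix is $B=\bar\Gamma\oplus\bar\Gamma$. For any random variable $h$ with $|h|\le1$,
\[\E h(\Sigma-B)=\tfrac12(Y\oplus Y)+\tfrac12\theta t\,\big(\bar\Gamma\oplus(-\bar\Gamma)\big).\]
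Here $Y$ is the conditional mean of $h(\Gamma-\bar\Gamma)$ given the first term. The number $\theta\in[-1,1]$ is half the difference of the conditional means of $h$ given the other two terms. The two summands are orthogonal, so
\begin{equation}\label{pyth}
\frac{\fn{\E h(\Sigma-B)}^2}{\fn B^2}=\frac14\bigg(\frac{\fn Y^2}{\fn{\bar\Gamma}^2}+\theta^2t^2\bigg).
\end{equation}

(i) Let $h=h(X)$ be balanced. Then
\[\E hXX^T=\E h(\Sigma-B)+\E h(XX^T-\Sigma).\]
By Cauchy--Schwarz, $\fn Y^2\le\kappa\fn{\bar\Gamma}^2$. For symmetric $A$ with $\fn A\le1$,
\[\E\ip A{XX^T-\Sigma}^2=2\,\E\fn{\Sigma^{1/2}A\Sigma^{1/2}}^2\le8K^2.\]
So $\fn{\E h(XX^T-\Sigma)}\le2\sqrt2K$. Now use (\ref{pyth}) and $\fn B=\sqrt2\fn{\bar\Gamma}$.

(ii) Let $h$ equal $\xi$, $1$ and $-1$ on the three terms. The laws of $X$ given $h=\pm1$ form an equal weight decomposition. By (\ref{pyth}),
\[4\rho(\mu[\Gamma])^2\ge18\epsilon\delta+t^2=4\epsilon^2+16\epsilon\delta\ge4(\epsilon+\delta)^2,\]
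where the last step uses $\delta\le2\epsilon$.
\end{proof}

The next lemma is the usual second moment method; see \cite{IS}.

\begin{lemma}\label{chi}
Let $P_z$ be probability measures with densities $L_z$ with respect to $P_0$. Let $z,z'$ be independent draws from a prior. If
\[\E\Big(\int L_zL_{z'}\,dP_0\Big)^n\le\frac43,\]
then no randomized test on $n$ samples tells $P_0$ from every $P_z$ with error probability at most $\frac13$.
\end{lemma}
\begin{proof}
The left side is the second moment of the density of $\E P_z^{\otimes n}$ with respect to $P_0^{\otimes n}$. So these measures are within total variation distance $\frac12\sqrt{1/3}<\frac13$. A successful test would force the distance to be at least $\frac13$.
\end{proof}

\subsection{Lower bound under $L^p$-$L^2$ equivalence}
The construction imitates a sparse planted partition model below its detection threshold \cite{MNS}.

\begin{proof}[Proof of Theorem \ref{second}(ii)]
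Put $\gamma=25\epsilon\delta\le\frac18$. Let $M$ be the largest integer with $\gamma(2M)^{1-2/p}\le(\beta/10)^2$. Since $\beta\ge10$,
\begin{equation}\label{sizeM}
M\ge\frac14\Big(\frac{\beta^2}{2500\epsilon\delta}\Big)^{p/(p-2)}.
\end{equation}

Step 1: building blocks. For a large integer $\ell$, let $D=\lfloor2M\gamma\ell\rfloor$. For $a\in[M]\times\{-1,1\}$, let $G_a$ be independent $D\times\ell$ standard Gaussian matrices. Put $\Gamma_a=G_aG_a^T/\ell$ and $\bar\Gamma=\frac1{2M}\sum_a\Gamma_a$. As $\ell\to\infty$, the following hold with probability tending to $1$:
\begin{gather}
\ip{\Gamma_a}{\Gamma_b}/D=1+2M\gamma\mathbf 1_{a=b}+o(1)\quad\text{for all }a,b,\label{gram}\\
\ip{\bar\Gamma v}v\ge\frac14,\quad\Big(\frac1{2M}\sum_a\ip{\Gamma_av}v^{p/2}\Big)^{1/p}\le\frac\beta4\quad\text{for all unit }v.\label{frame}
\end{gather}
Indeed, (\ref{gram}) is the law of large numbers for traces of Wishart matrices. The least eigenvalue of the Wishart matrix $\bar\Gamma$ tends to $(1-\sqrt\gamma)^2>\frac14$.

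For the last bound we use the Chevet--Gordon inequality \cite[Theorem 3.20]{LT}. It states that
\[\E\sup_{\|v\|_2=1}\|Gv\|\le\E\|g\|+\sqrt D\]
for any norm $\|\cdot\|\le\|\cdot\|_2$, where $G$ is a standard Gaussian matrix with $D$ columns and $g$ is one of its columns. Since $2<p\le4$, this gives
\[\E\sup_{\|v\|_2=1}\Big(\sum_a\|G_a^Tv\|_2^p\Big)^{1/p}\le(2M)^{1/p}\sqrt{\ell+1}+\sqrt D.\]
The supremum is a $1$-Lipschitz function of the Gaussian entries, so its variance is at most $1$. Dividing by $(2M)^{1/p}\sqrt\ell$ gives the bound $1+\beta/10+o(1)<\beta/4$. From now on, fix matrices satisfying (\ref{gram}) and (\ref{frame}).

Step 2: the hypotheses. Let
\[\Gamma=\frac1{25}\sum_{l=1}^{25}\Gamma_{(j_l,e_l)},\]
where the $j_l$ are independent and uniform in $[M]$. Under $P_0$, the $e_l$ are independent uniform signs. Under $P_z$, where $z\in\{-1,1\}^M$, we draw one uniform sign $\xi$ and put $e_l=\xi z_{j_l}$. In both cases each pair $(j_l,e_l)$ is uniform, so $\E\Gamma=\bar\Gamma$. Call the resulting measures $\mu_0$ and $\mu_z$.

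We check (\ref{lpl2}), with $X$ and $\Sigma$ as in the proof of Lemma \ref{pad}. Let $v\in\R^{2D}$ be a unit vector. By (\ref{frame}) and Minkowski's inequality, $\|\ip{\Sigma v}v\|_{L^{p/2}}\le2(\beta/4)^2$. A standard normal variable has $L^p$ norm at most $3^{1/4}$. Hence
\[\|\ip Xv\|_{L^p}\le3^{1/4}\sqrt2\,\beta/4\le\beta/2,\qquad\|\ip Xv\|_{L^2}\ge1/2.\]
So $\mu_0$ and all $\mu_z$ lie in $\mathcal M_{2D}(p,\beta)$.

By (\ref{gram}), $\fn{\bar\Gamma}^2/D\to1+\gamma$. Also, the Gram matrix of the $\Gamma_a-\bar\Gamma$ has largest eigenvalue $(2M\gamma+o(1))D$. So under $P_0$, for $\fn A\le1$,
\[\mathrm{Var}\ip A\Gamma=\frac1{25}\cdot\frac1{2M}\sum_a\ip A{\Gamma_a-\bar\Gamma}^2\le(\epsilon\delta+o(1))D.\]
Thus Lemma \ref{pad}(i) applies with $\kappa=\epsilon\delta$ for large $\ell$. By (\ref{frame}), we can take $K=(2M)^{2/p}\beta^2$, which does not depend on $\ell$. Since $t^2+\kappa<4\epsilon^2$, we get $\rho(\mu_0)\le\epsilon$ for large $\ell$.

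Under $P_z$, we have $\E\xi\Gamma=\frac1{2M}\sum_jz_j(\Gamma_{(j,1)}-\Gamma_{(j,-1)})$. By (\ref{gram}), for every $z$,
\[\frac{\fn{\E\xi\Gamma}^2}{\fn{\bar\Gamma}^2}\to\frac\gamma{1+\gamma}>18\epsilon\delta.\]
By Lemma \ref{pad}(ii), $\rho(\mu_z)\ge\epsilon+\delta$ for all $z$ when $\ell$ is large.

Step 3: indistinguishability. Regard $P_0$ and $P_z$ as laws of the list $(j_l,e_l)_{l\le25}$. A sample from $\mu_0$ or $\mu_z$ can be generated from this list without knowing the hypothesis. So a test for the measures gives a test for the lists. We have
\[L_z=\frac12\sum_{\xi=\pm1}\prod_l(1+\xi z_{j_l}e_l).\]
With $R=\ip z{z'}/M$,
\[\int L_zL_{z'}\,dP_0=\frac{(1+R)^{25}+(1-R)^{25}}2\le\cosh(25R)\le e^{625R^2/2}.\]
Take the uniform prior, and let $g$ be an independent standard normal variable. For $n\le M/1500$,
\[\E e^{625nR^2/2}=\E e^{25\sqrt n\,gR}\le\E e^{625ng^2/(2M)}=\Big(1-\frac{625n}M\Big)^{-1/2}\le\frac43.\]
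By Lemma \ref{chi}, $N_{2D}(p,\beta,\epsilon,\delta)>M/1500$. The same examples embed in every larger dimension. The result now follows from (\ref{sizeM}).
\end{proof}

\subsection{Lower bound for Gaussian mixtures}
\begin{proof}[Proof of Theorem \ref{second}(iii)]
Write $d=2D=8\ell$. For the single distribution hypothesis, take $\Gamma=I$. Lemma \ref{pad}(i) gives
\[\rho(\mu[I])\le t/2+2/\sqrt D\le(\epsilon-\delta/4)+\delta/4=\epsilon.\]
For the alternative, let $U$ be an $\ell\times\ell$ unitary matrix, and let $O$ be the orthogonal map that it defines on $\mathbb C^\ell=\R^{2\ell}$. Put $\gamma=18\epsilon\delta\le0.09$ and
\[\Gamma=I+\xi\sqrt\gamma\,S_U,\qquad S_U=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},\]
where $\xi$ is a uniform sign. Lemma \ref{pad}(ii) gives $\rho(\mu[\Gamma])\ge\epsilon+\delta$. All these measures are normal mixtures of the stated form.

The last two terms of $\mu[\Gamma]$ are the same under all hypotheses. So it suffices to apply Lemma \ref{chi} to $P_0=\Nor(0,I)$ and $P_U=\E\,\Nor(0,\Gamma\oplus\Gamma)$, with the Haar prior on $U$.

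For symmetric $A,A'$ of operator norm less than $1$, Gaussian integration gives
\[\int\frac{d\Nor(0,I+A)}{d\Nor(0,I)}\,\frac{d\Nor(0,I+A')}{d\Nor(0,I)}\,d\Nor(0,I)=\det(I-AA')^{-1/2}.\]
We have $S_US_{U'}=OO'^T\oplus O^TO'$. So with the Haar unitary $V=UU'^*$,
\[\int L_UL_{U'}\,dP_0=\frac12\sum_\pm|\det(I\pm\gamma V)|^{-4}=e^{F_0}\cosh F_1.\]
Here $F_0$ and $F_1$ are the sums of the even and the odd terms of
\[4\sum_{j\ge1}\frac{\gamma^j}j\,\mathrm{Re}\,\mathrm{Tr}(V^j).\]
Each function $\mathrm{Re}\,\mathrm{Tr}(V^j)/j$ has mean $0$ and is $\sqrt\ell$-Lipschitz in the Frobenius norm. A mean zero $L$-Lipschitz function $F$ on the unitary group satisfies $\E e^{\lambda F}\le e^{C\lambda^2L^2/\ell}$ for all real $\lambda$ \cite[Section 5.3]{Meckes}. Hence
\[\E e^{\lambda F_0}\le e^{C\lambda^2\gamma^4},\qquad\E e^{\lambda F_1}\le e^{C\lambda^2\gamma^2}.\]
Use $\cosh x\le e^{x^2/2}$, Cauchy--Schwarz, and the Gaussian linearization from Step 3 above. When $n\gamma^2$ is below a small absolute constant,
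\[\E(e^{F_0}\cosh F_1)^n\le(\E e^{2nF_0})^{1/2}(\E e^{nF_1^2})^{1/2}\le\frac{e^{Cn^2\gamma^4}}{(1-Cn\gamma^2)^{1/4}}\le\frac43.\]
Lemma \ref{chi} completes the proof.
\end{proof}

\section{Proof of the corollaries}\label{seccor}
\begin{proof}[Proof of Corollary \ref{profiles}]
Decompositions of $\mu$ correspond to $k$-partitions through $\alpha_a\mu_a=f_a\mu$. The profile is then given by $\alpha_a=\bar f_a$ and $G_{ab}=W(f_a,f_b)$. The matrix $G$ of a point of $\widehat{\mathcal Q}_k$ has Frobenius norm at most $1$ and satisfies $wG_{ab}=\widehat W(u_a,u_b)$, where $w=\widehat W(1,1)$. So Theorem \ref{sampling} and Lemma \ref{kernel} give $d_H(\mathcal Q_k,\widehat{\mathcal Q}_k)\le\eta+|1-w|$. The case $k=1$ of the same theorem bounds $\E|1-w|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
Let $K$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\ip{X_i}{X_j}^2$, divided by the sum of these entries. Let $P$ be the orthogonal projection onto the vectors of sum $0$. Define
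\[b=\sup_{|g|,|h|\le1}W(g-\bar g,h-\bar h),\qquad\widehat b=\max_{|u|,|v|\le1}u^TPKPv.\]
Since $(h-\bar h)/2$ is balanced, Lemma \ref{kernel} and Cauchy--Schwarz give $\rho(\mu)^2\le b\le4\rho(\mu)^2$.

Let $(x_a,y_a)$, $1\le a\le4$, be the four pairs of signs. Every pair $g,h$ has the form $g=\sum_ax_af_a$, $h=\sum_ay_af_a$ for the $4$-partition $f_a=(1+x_ag)(1+y_ah)/4$. The same is true on $[n]$. So $b$ and $\widehat b$ are the maxima, over $\mathcal Q_4$ and $\widehat{\mathcal Q}_4$, of the polynomial
\[(\alpha,G)\mapsto\sum_{a,a'}(x_a-\ip\alpha x)(y_{a'}-\ip\alpha y)G_{aa'}.\]
It is $C$-Lipschitz on a fixed ball containing both sets. By Corollary \ref{profiles}, with $n=\lceil(C\beta^2/\epsilon^2)^{p/(p-2)}\rceil$ samples, $|\widehat b-b|\le\epsilon^2/3$ with probability at least $\frac23$.

By Grothendieck's inequality, the semidefinite relaxation of $\widehat b$ has value between $\widehat b$ and $1.8\,\widehat b$; see \cite{AN}. On the above event, this value is at most $7.8\epsilon^2$ if $\rho(\mu)\le\epsilon$, and at least $8.6\epsilon^2$ if $\rho(\mu)\ge3\epsilon$. Compute it to accuracy $\epsilon^2/10$ in polynomial time, and compare it with $8\epsilon^2$.
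\end{proof}

\begin{proof}[Proof of Corollary \ref{maxcut}]
Let $W$ be the adjacency matrix and let $\mu$ be uniform on $\Omega$. There are no loops, so $W(f,1-f)$ is affine in each value of $f$. Its maximum over $0\le f\le1$ is therefore $\mathrm{maxcut}(\mathsf G)/|\Omega|^2$. In the same way, the maximum of $\widehat W(u,1-u)$ is $\mathrm{maxcut}(\mathsf G_n)/n^2$. Apply Theorem \ref{sampling} with $k=q=2$ and $\omega=1$.
\end{proof}

\section{Future directions}\label{secfuture}
\subsection{Wide margins}
When $\delta\ge\epsilon$, Theorem \ref{first} gives a test with $(C\beta^2/\delta^2)^{p/(p-2)}$ samples. Our lower bound requires $\delta\le2\epsilon$. For $p<4$, we do not know whether fewer samples suffice when $\epsilon$ is much smaller than $\delta$.

\subsection{Many components}
We have not determined the best dependence on $k$ in Corollary \ref{profiles}.
\begin{problem}
Under $L^4$-$L^2$ equivalence, find the optimal rate for estimating $\mathcal Q_k$ in Hausdorff distance, jointly in $k$ and $n$.
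\end{problem}

\end{document}
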